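\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm,bm}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Projections of the Service Rate Region of Reed-Muller Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region (SRR) of a coded storage system is the set of demands that it can meet simultaneously. For the Reed-Muller code $\mathrm{RM}(r,m)$ with its monomial generator matrix, Yu, Sun, and Zhang recently stated a formula for the two-dimensional projections of the SRR. Assuming $m\ge r+2$, we show that this formula fails for some pairs of symbols whenever $r\ge3$, and we determine the projection for every pair. We then obtain exact projections of higher dimension, for families of symbols that satisfy a rank condition and a pairwise compatibility condition. These include all chains of monomials, all pairwise compatible triples, and any six symbols of $\mathrm{RM}(2,m)$. Finally, for fixed $r$, we determine the region of total demands per order up to an additive error $O(1/m)$. In particular, the maximum total service rate is $2^{m-r}+1-2^{1-r}-O(1/m)$.
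\end{abstract}

\section{Introduction}

In a coded storage system, a request can be answered by several groups of servers, and groups that answer different requests compete for capacity. The service rate region (SRR)~\cite{aktas} is the polytope of demand vectors that the system can sustain. It has been studied for MDS codes~\cite{aktas,mds}, Hamming codes~\cite{hamming}, and first-order Reed-Muller codes~\cite{kks,plotkin}. For general linear codes, the dual distance yields outer bounds on the region~\cite{ars}, on the demand for one symbol~\cite{ls}, and on the total demand for a set of symbols~\cite{ycb}.

Reed-Muller (RM) codes of higher order were analyzed by Ly, Soljanin, and Lalitha~\cite{lsl}. They found the maximum demand for each message symbol and for the symbols of one order together, and they bounded the total service rate by $2^{m-r}+1-2^{-r}$. The work closest to ours is that of Yu, Sun, and Zhang~\cite{ysz}. They determined the SRR of $\mathrm{RM}(r,r+1)$ and gave two inequalities for any two symbols of different orders. Their main theorem~\cite[Theorem 4]{ysz} asserts that these inequalities describe every such two-dimensional projection. Its construction works when one monomial divides the other, but we will see that the assertion is false in general.

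This paper corrects that theorem and extends it beyond two symbols, for all $m\ge r+2$. Theorems~\ref{thm:bounds} and~\ref{thm:pair} determine every two-dimensional projection by means of two stronger inequalities. They also identify exactly the pairs, called compatible, for which the formula of~\cite{ysz} holds. Theorem~\ref{thm:many} determines the projection onto any number of pairwise compatible symbols, under a rank condition that holds automatically for chains and for triples. Theorem~\ref{thm:profile} treats all symbols at once, grouped by order, with an error that vanishes as $m$ grows and $r$ stays fixed. We do not obtain the full polytope, which remains open for $r\ge2$ and $m\ge r+2$.

\section{Preliminaries}

We write $[a]=\{1,\dots,a\}$, with $[0]=\emptyset$, and use $\triangle$ for symmetric difference. Unit vectors are denoted by $\bm e$ with a subscript, and vectors are compared coordinatewise. Throughout, $r\ge1$, $m\ge r+2$, and
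\[
X=\mathbb F_2^m,\quad n=2^m,\quad N=2^{r+1},\quad \kappa_\ell=N-2^\ell .
\]

\subsection{Recovery Sets and Service Rates}

Let a binary linear code store one coded symbol on each server $x\in X$, and let every server have capacity $1$. A set $R\subseteq X$ is a \emph{recovery set} for a message symbol if, for every message, the contents of $R$ add up to that symbol. An \emph{allocation} gives a non-negative rate to each recovery set of each symbol. The demand $\lambda_T$ that it serves for a symbol $T$ is the total rate of the recovery sets of $T$. The \emph{load} of a server is the total rate of the sets containing it.

The SRR $\mathcal S$ consists of the \emph{achievable} vectors $\bm\lambda=(\lambda_T)$, namely those served by an allocation with all loads at most $1$. Every recovery set contains a minimal one, so allowing only minimal sets gives the same region. The region is convex, and it is closed under decreasing coordinates within the non-negative orthant. Hence its projection $\mathcal S_{\mathcal F}$ onto a family $\mathcal F$ of symbols can be identified with the set of achievable vectors supported on $\mathcal F$.

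As in~\cite{lsl,ysz}, upper bounds will come from linear programming duality. Give the servers non-negative weights, and let $w(R)$ be the total weight of $R$. If $w(R)\ge\mu_T$ for every recovery set $R$ of every $T\in\mathcal F$, then the weighted sum of the load constraints gives
\begin{equation}\label{eq:dual}
\sum_{T\in\mathcal F}\mu_T\lambda_T\le w(X)\qquad(\bm\lambda\in\mathcal S).
\end{equation}

\subsection{Reed-Muller Codes and Their Recovery Sets}

The code $\mathrm{RM}(r,m)$ has one message symbol $s_T$ for each $T\subseteq[m]$ with $|T|\le r$, and server $x$ stores $\sum_T s_T\prod_{i\in T}x_i$. We refer to $s_T$ as the symbol $T$ and to $|T|$ as its \emph{order}. Put
\[
S_T=\{x\in X: x_i=0\text{ for all } i\notin T\}.
\]

We need two classical facts~\cite[Ch. 13]{ms}. The dual of $\mathrm{RM}(r,m)$ is $\mathrm{RM}(m-r-1,m)$. A nonzero Boolean function of degree at most $d$ is nonzero on at least a $2^{-d}$ fraction of its domain. The first fact gives the following description of the recovery sets, which underlies~\cite{lsl}.

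\begin{lemma}\label{lem:rec}
A set $R$ is a recovery set for $T$ if and only if $R\triangle S_T$ is the support of a Boolean function of degree at most $m-r-1$. In particular, $S_T$ is a recovery set, and so is $V\setminus S_T$ for every $(r+1)$-dimensional subspace $V\supseteq S_T$.
\end{lemma}

\begin{proof}
The only monomial with an odd sum over $S_T$ is $\prod_{i\in T}x_i$, so $S_T$ recovers $T$. Thus $R$ recovers $T$ exactly when $R\triangle S_T$ supports a dual codeword. The indicator of $V$ has degree $m-r-1$.
\end{proof}

\section{Projections of the SRR of High-Order Reed-Muller Codes}

We start from the following results of~\cite{lsl}, restated in~\cite[Lemma 2]{ysz}.

\begin{lemma}\label{lem:known}
The maximum achievable demand for a symbol of order $\ell$ is
\[
\lambda^{\max}_\ell=1+\frac{n-2^\ell}{\kappa_\ell}=2+\frac{n-N}{\kappa_\ell}.
\]
The same number bounds the total demand for all symbols of order $\ell$. The total demand for all symbols is at most $2^{m-r}+1-2^{-r}$.
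\end{lemma}

For symbols $A$ and $B$ with $|A|\le|B|$, possibly equal, define
\[
\bm u_{A,B}=2\bm e_A+\frac{n-N}{\kappa_{|B|}}\,\bm e_B .
\]
For $|A|<|B|$, \cite[Theorem 4]{ysz} states that $\mathcal S_{\{A,B\}}$ is the convex hull of $\bm 0$, $\lambda^{\max}_{|A|}\bm e_A$, $\lambda^{\max}_{|B|}\bm e_B$, and $\bm u_{A,B}$.

\begin{example}\label{ex:counter}
In $\mathrm{RM}(3,5)$, take $A=\{1,2\}$ and $B=\{3,4,5\}$, so that $\bm u_{A,B}=(2,2)$. Give weight $3$ to the four servers of $S_A$ and weight $1$ to the other $28$. The dual distance is $16$, so every recovery set of $A$ other than $S_A$ has at least $12$ servers, and every recovery set of $B$ has at least $8$. A recovery set of $B$ must also meet $S_A$, because the codeword $(1+x_3)(1+x_4)(1+x_5)$ has support $S_A$ and has $s_B=1$. By~\eqref{eq:dual}, $12\lambda_A+10\lambda_B\le40$. Hence $(2,2)$ is not achievable.
\end{example}

The bottleneck in this example is a proper subspace of servers. We first develop this observation into a general bound.

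\subsection{Inequalities Obtained from Subspaces}

For a linear subspace $H\subseteq X$, let $\nu_H$ spread a total weight of $n$ evenly over $H$:
\[
\nu_H(R)=\frac{n\,|R\cap H|}{|H|}.
\]
Thus $\nu_X(R)=|R|$. Let $\delta$ be the unit weight on the server $0$. For $H=X$, the next lemma is the dual distance argument of~\cite{ls,lsl,ycb}.

\begin{lemma}\label{lem:sub}
Let $R$ be a recovery set for $T$.
\begin{itemize}
\item[(a)] If $R\cap H\ne S_T\cap H$, in particular if $0\notin R$, then $\nu_H(R)\ge N-\nu_H(S_T)$.
\item[(b)] If $\nu_H(S_T)\le N/2$, then $\nu_H(R)\ge\nu_H(S_T)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (a), the indicator of $R\triangle S_T$ restricts to a nonzero function on $H$ of degree at most $m-r-1$. Its support fills at least a fraction $N/n$ of $H$. Therefore $\nu_H(R)+\nu_H(S_T)\ge\nu_H(R\triangle S_T)\ge N$. Part (b) is clear if $R\cap H=S_T\cap H$, and it follows from (a) otherwise.
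\end{proof}

Applying~\eqref{eq:dual} to $w=\nu_H+\zeta\delta$, with (a) when $0\notin R$ and (b) when $0\in R$, gives the following.

\begin{corollary}\label{cor:sub}
Let $\zeta\ge0$, and suppose that $\nu_H(S_T)\le N/2$ for all $T\in\mathcal F$. Then every $\bm\lambda\in\mathcal S$ satisfies
\[
\sum_{T\in\mathcal F}\min\{N-\nu_H(S_T),\ \zeta+\nu_H(S_T)\}\,\lambda_T\le n+\zeta .
\]
\end{corollary}

\subsection{The Complete Characterization for Two Symbols}

Fix distinct symbols $A$ and $B$ with $|A|\le|B|$, and set
\begin{gather*}
\alpha=2^{|A|},\qquad \beta=2^{|B|},\qquad D=2^{|A\cup B|},\\
M=\max\{N,D\},\qquad L=\min\{N,2^{m-|A\setminus B|}\},\\
\omega=\frac{N+M-2\beta}{N+M-2\alpha},\qquad
\theta=\frac{2(\beta-\alpha)}{n+N-2L}.
\end{gather*}
Note that $\alpha\le\beta\le N/2$, $0<\omega\le1$, $\theta\ge0$, and $2^{m-|A\setminus B|}=n\beta/D$.

\begin{theorem}\label{thm:bounds}
Every achievable vector satisfies
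\begin{align}
&\omega(N-\alpha)\lambda_A+(N-\beta)\lambda_B\le n+N-2\beta,\label{eq:I}\\
&(N-\alpha)\lambda_A+\bigl(N-\beta+\theta(N-L)\bigr)\lambda_B\notag\\
&\hspace{42mm}\le n+N-2\alpha.\label{eq:II}
\end{align}
\end{theorem}

When $M=N$, we have $\omega(N-\alpha)=N-\beta$, and~\eqref{eq:I} is~\cite[Theorem 2]{ysz}. When $L=N$, \eqref{eq:II} is~\cite[Theorem 3]{ysz}. We include short proofs of these two known cases.

\begin{proof}
\textbf{Inequality~\eqref{eq:I} for $M=N$.}
Define a linear map $X\to\mathbb F_2^{|B|}$ as follows. Send the unit vectors indexed by $B$ to a basis. Send those indexed by $A\setminus B$ to distinct basis vectors indexed by $B\setminus A$, and send the rest to zero. The kernel $H$ has codimension $|B|$ and meets each of $S_A$ and $S_B$ only in $0$. So $\nu_H(S_A)=\nu_H(S_B)=\beta$, and Corollary~\ref{cor:sub} applies with $\zeta=N-2\beta$.

\textbf{Inequality~\eqref{eq:I} for $M=D>N$.}
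Let $H=S_{[m]\setminus B}$, so that $\nu_H(S_A)=D$ and $\nu_H(S_B)=\beta$. Take
\[
w=\omega\nu_X+(1-\omega)\nu_H+(N-2\beta)\delta ,
\]
whose total weight is $n+N-2\beta$.

Let $R$ recover $B$, and apply Lemma~\ref{lem:sub} to both $X$ and $H$. If $0\notin R$, then $w(R)\ge N-\beta$ by (a). If $0\in R$, then $w(R)\ge\beta+(N-2\beta)$ by (b).

Let $R$ recover $A$. If $R\ne S_A$, then $w(R)\ge\omega|R|\ge\omega(N-\alpha)$ by (a). Finally,
\[
w(S_A)=(N+D-2\beta)-\omega(D-\alpha)=\omega(N-\alpha).
\]
Now~\eqref{eq:dual} gives~\eqref{eq:I}.

\textbf{Inequality~\eqref{eq:II} for $L=N$.}
Use Corollary~\ref{cor:sub} with $H=X$ and $\zeta=N-2\alpha$.

\textbf{Inequality~\eqref{eq:II} for $L<N$.}
Let $H=S_A$, so that $\nu_H(S_A)=n$ and $\nu_H(S_B)=L\le N/2$. Take
\[
w=\nu_X+\theta\nu_H+\zeta\delta,\qquad \zeta=N-2\alpha-\theta n .
\]
Since $2L\le N$, we have $\theta n\le2(\beta-\alpha)$, and so $\zeta\ge N-2\beta\ge0$. The total weight is $n+N-2\alpha$.

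We have $w(S_A)=N-\alpha$, and every other recovery set of $A$ has at least $N-\alpha$ servers. Let $R$ recover $B$. If $0\notin R$, then $w(R)\ge N-\beta+\theta(N-L)$ by (a). If $0\in R$, then (b) gives
\begin{align*}
w(R)&\ge\beta+\theta L+\zeta\\
&=N-\beta+2(\beta-\alpha)-\theta(n-L)\\
&=N-\beta+\theta(N-L).
\end{align*}
Now~\eqref{eq:dual} gives~\eqref{eq:II}.
\end{proof}

No further inequality is needed, whatever the pair.

\begin{theorem}\label{thm:pair}
Let $m\ge r+2$, and let $A$ and $B$ be distinct symbols of $\mathrm{RM}(r,m)$ with $|A|\le|B|$. Then $\mathcal S_{\{A,B\}}$ is the set of non-negative $(\lambda_A,\lambda_B)$ that satisfy~\eqref{eq:I} and~\eqref{eq:II}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:bounds}, the region lies in this polygon. The achievable points $\lambda^{\max}_{|A|}\bm e_A$ and $\lambda^{\max}_{|B|}\bm e_B$ give equality in~\eqref{eq:II} and~\eqref{eq:I}, respectively, so they are the nonzero vertices on the axes. Any other nonzero vertex is the unique common point of the two boundary lines. It therefore suffices to find an achievable point that gives equality in both~\eqref{eq:I} and~\eqref{eq:II}.

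\noindent\underline{Achievability:}
Let $U=S_{A\cup B}$ and $T\in\{A,B\}$. Let $J$ be a power of two with
\begin{equation}\label{eq:J}
\max\{2^{|T|},DN/n\}\le J\le\min\{N,D\}.
\end{equation}
There is an $(r+1)$-dimensional subspace $V\supseteq S_T$ with $|V\cap U|=J$. Indeed, take a subspace of size $J$ between $S_T$ and $U$, and add to it a subspace of size $N/J\le n/D$ of a complement of $U$. We say that $V\setminus S_T$ has \emph{type} $J$.

The linear bijections of $X$ preserving $S_T$ and $U$ permute the sets of type $J$. They act transitively on $U\setminus S_T$ and on $X\setminus U$. So if a rate $q$ is divided equally among these sets, then a total load $q(J-2^{|T|})$ is spread evenly over $U\setminus S_T$, and a total load $q(N-J)$ is spread evenly over $X\setminus U$.

For $J>2^{|T|}$, take $q=(D-2^{|T|})/(J-2^{|T|})$ and also give rate $1$ to $S_T$. We call this the \emph{saturating allocation} of type $J$, since it puts load exactly $1$ on each server of $U$. It serves the demand $\rho_T=1+q$, its total load outside $U$ is $\phi_T=q(N-J)$, and
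\begin{equation}\label{eq:count}
(N-2^{|T|})\rho_T=N+D-2^{|T|+1}+\phi_T .
\end{equation}
For $A$ we use the type $J=\min\{N,D\}>\alpha$, which gives
\[
\phi_A=M-D\le n-D,\qquad \rho_A=\frac{N+M-2\alpha}{N-\alpha}.
\]

\textbf{Case 1:} $L=N$.
Here $DN/n\le\beta$, so~\eqref{eq:J} allows the type $J=\beta$ for $B$. Sets of this type avoid $U$. Add them, with total rate $(n-M)/(N-\beta)$, to the saturating allocation for $A$. The total load outside $U$ becomes $n-D$, so every server has load $1$. The resulting point
\[
\left(\frac{N+M-2\alpha}{N-\alpha},\ \frac{n-M}{N-\beta}\right)
\]
gives equality in~\eqref{eq:I} and~\eqref{eq:II}.

\textbf{Case 2:} $L=n\beta/D<N$.
For $B$ use the saturating allocation of type $J=DN/n>\beta$. It has $q=(n-L)/(N-L)\ge n/N$, and so
\[
\rho_B=\frac{n+N-2L}{N-L},\quad \phi_B=\frac{qN}{n}(n-D)\ge n-D .
\]
Choose $t\in[0,1]$ with $t\phi_A+(1-t)\phi_B=n-D$. Combining the two saturating allocations with coefficients $t$ and $1-t$ puts load $1$ on every server. Thus $(t\rho_A,(1-t)\rho_B)$ is achievable.

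In each of~\eqref{eq:I} and~\eqref{eq:II}, the left side minus the right side equals $\phi_T-(n-D)$ at the point $\rho_T\bm e_T$. For $T=A$ this follows from the formulas for $\rho_A$ and $\omega$. For $T=B$ it follows from~\eqref{eq:count} and $\theta(N-L)\rho_B=2(\beta-\alpha)$. By the choice of $t$, both differences vanish at $(t\rho_A,(1-t)\rho_B)$.
\end{proof}

\begin{definition}
Symbols $A$ and $B$ with $|A|\le|B|$ are \emph{compatible} if either $|A|=|B|$, or
\[
|A\cup B|\le r+1\quad\text{and}\quad |A\setminus B|\le m-r-1 .
\]
\end{definition}

\begin{corollary}\label{cor:compat}
The vector $\bm u_{A,B}$ is achievable if and only if $A$ and $B$ are compatible.
\end{corollary}

\begin{proof}
If $|A|=|B|=\ell$, then $\bm u_{A,B}$ is a convex combination of $\lambda^{\max}_\ell\bm e_A$ and $\lambda^{\max}_\ell\bm e_B$. If $|A|<|B|$, compatibility means $M=L=N$. With these values of $M$ and $L$, the point $\bm u_{A,B}$ gives equality in~\eqref{eq:I} and~\eqref{eq:II}. Taking $M>N$ strictly increases $\omega$, and taking $L<N$ makes $\theta(N-L)$ positive. Both coordinates of $\bm u_{A,B}$ are positive, so either change cuts it off.
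\end{proof}

\begin{remark}
The formula of~\cite[Theorem 4]{ysz} is therefore valid exactly for compatible pairs. All pairs are compatible when $r\le2$. For $r\ge3$, disjoint symbols of orders $2$ and $r$ are incompatible. For instance, for the symbols of Example~\ref{ex:counter} in $\mathrm{RM}(3,6)$, the fourth vertex is $(10/3,4)$ rather than $(2,6)$. The construction in~\cite{ysz} needs every $(r+1)$-dimensional subspace through $S_B$ to contain $S_A$, which forces $A\subseteq B$.
\end{remark}

\subsection{Exact Regions Involving Many Symbols}

For a nonempty family $\mathcal F$, let $\operatorname{ord}(\mathcal F)$ be the set of orders of its members. Let $\mathcal B_{\mathcal F}$ be the set of non-negative vectors $(\lambda_T)_{T\in\mathcal F}$ such that
\begin{equation}\label{eq:many}
\sum_{T\in\mathcal F}\bigl(N-2^{\max\{h,|T|\}}\bigr)\lambda_T\le n+N-2^{h+1}
\end{equation}
for every $h\in\operatorname{ord}(\mathcal F)$. There are at most $r+1$ such inequalities, however large $\mathcal F$ is.

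\begin{definition}
The family $\mathcal F$ is \emph{aligned} if, for every $h\in\operatorname{ord}(\mathcal F)$ other than the smallest, there is a binary $h\times m$ matrix $\Phi_h$ whose columns indexed by $T$ have rank $\min\{h,|T|\}$ for all $T\in\mathcal F$.
\end{definition}

\begin{theorem}\label{thm:many}
Let $m\ge r+2$, and let $\mathcal F$ be an aligned family of symbols of $\mathrm{RM}(r,m)$. Then $\mathcal S_{\mathcal F}\subseteq\mathcal B_{\mathcal F}$. Equality holds if and only if the members of $\mathcal F$ are pairwise compatible.
\end{theorem}

\begin{proof}
Fix $h\in\operatorname{ord}(\mathcal F)$. If $h$ is the smallest order, take $H=X$. Otherwise take $H=\ker\Phi_h$. This kernel has codimension $h$, because some member of $\mathcal F$ has order $h$, and it meets $S_T$ in dimension $|T|-\min\{h,|T|\}$. In both cases,
\[
\nu_H(S_T)=2^{\max\{h,|T|\}}\le N/2\qquad(T\in\mathcal F).
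\]
Corollary~\ref{cor:sub} with $\zeta=N-2^{h+1}$ now gives~\eqref{eq:many}.

For $A,B\in\mathcal F$ with $|A|\le|B|$, the left side of~\eqref{eq:many} at $\bm u_{A,B}$ is at most $2(N-2^h)+(n-N)$. Hence $\bm u_{A,B}\in\mathcal B_{\mathcal F}$. By Corollary~\ref{cor:compat}, equality of the two regions forces pairwise compatibility.

\noindent\underline{Achievability:}
Assume pairwise compatibility, and let $\bm\lambda\in\mathcal B_{\mathcal F}$. If $\sum_T\lambda_T\le2$, then $\bm\lambda$ is achievable, since every $2\bm e_T$ is.

Otherwise, let $h$ be the least integer such that the symbols of order at most $h$ have total demand at least $2$. Write $\bm\lambda=\bm\lambda'+\bm\lambda''$ with non-negative summands, where $\bm\lambda'$ has coordinate sum $2$ and is supported on orders at most $h$, and $\bm\lambda''\ne\bm0$ is supported on orders at least $h$. For this $h$, inequality~\eqref{eq:many} becomes
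\[
c:=\sum_B\kappa_{|B|}\lambda''_B\le n-N .
\]
Summing over $A$ in the support of $\bm\lambda'$ and $B$ in the support of $\bm\lambda''$, we obtain
\[
\sum_{A,B}\frac{\lambda'_A}{2}\cdot\frac{\kappa_{|B|}\lambda''_B}{c}\,\bm u_{A,B}
=\bm\lambda'+\frac{n-N}{c}\,\bm\lambda''\ge\bm\lambda .
\]
The left side is a convex combination of vectors that are achievable by Corollary~\ref{cor:compat}.
\end{proof}

\begin{corollary}\label{cor:families}
For $m\ge r+2$, we have $\mathcal S_{\mathcal F}=\mathcal B_{\mathcal F}$ in each of the following cases.
\begin{itemize}
\item[(a)] $\mathcal F$ is a chain under inclusion, or $\mathcal F$ consists of the $1+rm-\binom r2$ symbols $\emptyset$ and $[\ell-1]\cup\{i\}$, where $\ell\in[r]$ and $\ell\le i\le m$.
\item[(b)] $\mathcal F$ consists of three pairwise compatible symbols.
\item[(c)] $r=2$, and the members of $\mathcal F$ of order $2$ are the edges of a $3$-colorable graph on $[m]$.
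\item[(d)] $r=2$ and $|\mathcal F|\le6$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) After renaming variables, a chain is contained in the second family. Alignment and pairwise compatibility pass to subfamilies, so we only consider that family. If $|A|<|B|$, then $|A\setminus B|\le1$, which implies compatibility. For alignment, let the $i$-th column of $\Phi_h$ be the unit vector with index $\min\{i,h\}$.

(b) Fix $h$. Replace each set of size greater than $h$ by an $h$-subset, and pad each smaller set to size $h$ with new indices. It suffices to label the indices by vectors of $\mathbb F_2^h$ so that the resulting $h$-sets $T_1,T_2,T_3$ all become bases. We use induction on $h$, the case $h=0$ being trivial.

Suppose that some set $I$ meets each $T_i$ exactly once. Label its elements by the last unit vector, delete them, and apply induction in the first $h-1$ coordinates.

Such an $I$ exists if the three sets share an index. It also exists if two of them are disjoint, say $T_1$ and $T_2$. Indeed, if $T_3$ meets neither, take one index from each set. If $T_3$ meets, say, $T_1$, then $T_3\ne T_2$, and we take one index from $T_1\cap T_3$ and one from $T_2\setminus T_3$.

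In the remaining case, each two of the sets share an index that is outside the third. Label three such indices, one for each pair, by the three nonzero vectors supported on the last two coordinates. Each $T_i$ receives two independent vectors. Delete these indices and apply induction in the first $h-2$ coordinates.

(c) All pairs are compatible for $r=2$. Let $\Phi_1$ be the all-one row. Use the nonzero vectors of $\mathbb F_2^2$ as colors, and let the $i$-th column of $\Phi_2$ be the color of $i$.

(d) A family with a single order is aligned. Otherwise the graph in (c) has at most five edges. It then has no subgraph of minimum degree at least $3$, so it is $3$-colorable.
\end{proof}

Case (c) covers families of up to $1+m+\lfloor m^2/3\rfloor$ symbols.

\begin{example}
In $\mathrm{RM}(2,4)$, omit any one symbol of order $2$, and let $\Lambda_\ell$ be the total demand of order $\ell$. The region of the other ten symbols consists exactly of the non-negative vectors with
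\begin{gather*}
7\Lambda_0+6\Lambda_1+4\Lambda_2\le22,\qquad 3\Lambda_0+3\Lambda_1+2\Lambda_2\le10,\\
\Lambda_0+\Lambda_1+\Lambda_2\le4 .
\end{gather*}
\end{example}

\begin{remark}
The number six in (d) is best possible for every $m\ge4$. Let $\mathcal F$ consist of $\emptyset$ and the six $2$-subsets of $[4]$. Within the cube $S_{[4]}$, give rate $1$ to $\{0\}$. Give rate $2/9$ to each of the twelve two-dimensional faces whose lightest point has Hamming weight $1$, and rate $1/9$ to each of the six whose lightest point has weight $2$. The servers of weights $0,\dots,4$ in this cube have loads $1,\frac23,1,1,\frac23$, and the total rate is $13/3$, the value reached in~\cite[Remark 2]{ysz}. Adding the cosets of $S_{\{1,2\}}$ outside $S_{[4]}$ gives a total of $2^{m-2}+1/3$, whereas $\mathcal B_{\mathcal F}$ allows only $2^{m-2}$. In particular, alignment cannot be dropped from Theorem~\ref{thm:many}.
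\end{remark}

\subsection{An Asymptotic Characterization Involving All Symbols}

The \emph{profile} of $\bm\lambda$ is $\bm\Lambda=(\Lambda_0,\dots,\Lambda_r)$, where $\Lambda_\ell=\sum_{|T|=\ell}\lambda_T$. Let $\mathcal P$ be the set of profiles of achievable vectors. Put $\gamma_\ell=2^{\max\{\ell,1\}}$. Let $\mathcal C$ be the set of non-negative $\bm\Lambda$ such that
\begin{equation}\label{eq:C0}
\sum_{\ell=0}^r\kappa_\ell\Lambda_\ell\le n+N-2
\end{equation}
and, for every $h\in[r]$,
\begin{equation}\label{eq:Ch}
\sum_{\ell=0}^r\bigl(N-2^h-|2^h-\gamma_\ell|\bigr)\Lambda_\ell\le n+N-2^{h+1}.
\end{equation}
Constants implied by $O(\cdot)$ depend only on $r$.

\begin{theorem}\label{thm:profile}
For all $m\ge r+2$, we have $\mathcal P\subseteq\mathcal C$, and every achievable vector satisfies
\begin{equation}\label{eq:total}
\sum_T\lambda_T\le2^{m-r}+1-2^{1-r}.
\end{equation}
For fixed $r$ and $m\to\infty$, every point of $\mathcal C$ is within distance $O(1/m)$ of $\mathcal P$, and~\eqref{eq:total} is attained up to $O(1/m)$.
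\end{theorem}

The proof uses two lemmas. The first shows that one symbol can produce any nearly uniform load on the cosets of $S_T$ other than $S_T$ itself.

\begin{lemma}\label{lem:flex}
Let $m\ge2r+3$, and let $T$ be a symbol. Let $f$ be a real function on the nonzero elements of $X/S_T$ with $|f-1|\le1/(4N)$. Then there are non-negative rates on the sets $V\setminus S_T$ of Lemma~\ref{lem:rec} that put load $f(y)$ on every server of each nonzero coset $y$.
\end{lemma}

\begin{proof}
Put $n'=n/2^{|T|}\ge4N$ and $K=N/2^{|T|}$. The quotients $V/S_T$ are all the subspaces of size $K$ in $X/S_T$. Each nonzero coset lies in the same number $b$ of them. Two distinct nonzero cosets lie together in $\tau b$ of them, where $\tau=(K-2)/(n'-2)<1$. Define
\[
\sigma=\frac{1}{K-1}\sum_{y\ne0}f(y),\qquad g(y)=\frac{f(y)-\tau\sigma}{1-\tau}.
\]
Since $(n'-1)\tau=K-2+\tau$, we have $\sum_{y\ne0}g(y)=\sigma$. Also $g\ge0$, because
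\[
\tau\sigma\le\Bigl(1-\frac1N\Bigr)\Bigl(1+\frac1{2N}\Bigr)\Bigl(1+\frac1{4N}\Bigr)\le1-\frac1{4N}.
\]
Give $V\setminus S_T$ the rate $b^{-1}\sum_{0\ne y\in V/S_T}g(y)$. The load on the coset $y$ is then $g(y)+\tau(\sigma-g(y))=f(y)$.
\end{proof}

The second lemma constructs a sparse polynomial with a multiple root at $-1$. The idea is borrowed from dual polynomials for the OR function, due to \v{S}palek~\cite{spalek}, and their sign-alternating version in~\cite{sw}.

\begin{lemma}\label{lem:poly}
Let $1\le d\le j\le r$, and let $m$ be sufficiently large in terms of $r$. There is a real polynomial $W(z)=\sum_tW_tz^t$ of degree at most $m-j$, with $W_0=1$, such that:
\begin{itemize}
\item[(a)] $E(z)=(1+z)^jW(z)$ is coefficientwise at least $(1+z)^d$, and $E(1)=2^d+O(1/m)$;
\item[(b)] $|W_t|/\binom{m-j}{t}=O(1/m)$, uniformly for $1\le t\le m-j$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $p$ be the largest odd integer not exceeding $m/(2j)$. We may assume $p\ge d$. For $i\in[j]$, put
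\[
Q_i(t)=\prod_{a\in[j]\setminus\{i\}}\frac{a-t/p}{|a-i|},\quad
c_i=\sum_{t=0}^d(-1)^t\binom dtQ_i(t).
\]
By the mean value theorem for finite differences, $c_i=(-1)^dQ_i^{(d)}(\xi_i)$ for some $\xi_i\in[0,d]$. On this interval, each factor of $Q_i$ lies in $[0,j]$ and has constant derivative in $[-1/p,0)$. The product rule gives $0\le c_i=O(p^{-d})=O(1/m)$. Define
\[
E(z)=\sum_tE_tz^t=(1+z)^d+\sum_{i=1}^jc_iz^{ip}.
\]

We have $Q_i(ip)=(-1)^{i-1}$, and $Q_i(ap)=0$ for $a\in[j]\setminus\{i\}$. So the $Q_i$ form a basis of the polynomials of degree less than $j$. Since $p$ is odd,
\[
\sum_t(-1)^tE_tQ_i(t)=c_i+(-1)^{ip}(-1)^{i-1}c_i=0 .
\]
By linearity, the same sum vanishes when $Q_i$ is replaced by any falling factorial of degree less than $j$. Hence $E$ and its first $j-1$ derivatives vanish at $-1$. Thus $W=E/(1+z)^j$ is a polynomial of degree at most $m/2-j$ with $W_0=1$, and (a) holds.

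Expanding $(1+z)^{-j}$ as a power series gives $|W_t|\le E(1)\binom{t+j-1}{t}$. For $1\le t\le m/2-j$,
\[
\frac{\binom{t+j-1}{t}}{\binom{m-j}{t}}=\prod_{a=0}^{t-1}\frac{j+a}{m-j-a}\le\frac{j}{m-j},
\]
since every factor is at most $1$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Corollary~\ref{cor:sub} with $H=X$ and $\zeta=N-2$ gives~\eqref{eq:C0}. Now let $H$ be the subspace of even-weight vectors, for which $\nu_H(S_T)=\gamma_{|T|}\le N/2$. The choice $\zeta=N-2^{h+1}$ gives~\eqref{eq:Ch}. The choice $\zeta=2^r-2$ makes every coefficient at least $2^r$ and gives~\eqref{eq:total}.

\noindent\underline{Achievability:}
For $j\in[r]$ and $0\le\ell\le j$, define the profile
\[
\bm v_{\ell,j}=\bm e_\ell+\frac{n-\gamma_\ell}{\kappa_j}\,\bm e_j .
\]

\textbf{Step 1:} Each $\bm v_{\ell,j}$ is within $O(1/m)$ of $\mathcal P$.

Take $W$ and $E$ from Lemma~\ref{lem:poly} with $d=\max\{\ell,1\}$. Fix a symbol $T$ of order $j$, and index the cosets of $S_T$ by $y\in\mathbb F_2^{[m]\setminus T}$. Writing $|y|$ for Hamming weight, put
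\[
f(y)=1-W_{|y|}\Big/\binom{m-j}{|y|}.
\]
Then $f(0)=0$, and $f(y)=1+O(1/m)$ for $y\ne0$. For large $m$, Lemma~\ref{lem:flex} gives an allocation for $T$ with load $f$. The total load on the servers of weight $t$ is the coefficient of $z^t$ in
\[
(1+z)^j\bigl((1+z)^{m-j}-W(z)\bigr)=(1+z)^m-E(z).
\]
All the sets used have size $\kappa_j$, so the demand served is $(n-E(1))/\kappa_j$.

Also give rate $1$ to $S_{T'}$ for one symbol $T'$ of order $\ell$. This adds $(1+z)^\ell$ to the last polynomial. Since $(1+z)^\ell$ is coefficientwise at most $E(z)$, the servers of weight $t$ now carry a total load of at most $\binom mt$.

Average this allocation over all permutations of the $m$ variables. Such permutations carry recovery sets to recovery sets of symbols of the same order, so the profile is unchanged. Servers of equal weight now have equal loads, so every load is at most $1$. Thus $\mathcal P$ contains $\bm e_\ell+(n-E(1))\bm e_j/\kappa_j$, and $E(1)=\gamma_\ell+O(1/m)$.

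The coordinate sum of $\bm v_{0,r}$ is the right side of~\eqref{eq:total}, so that bound is attained up to $O(1/m)$.

\textbf{Step 2:} Every $\bm\Lambda\in\mathcal C$ is dominated by a convex combination of points of $\mathcal P$ and points $\bm v_{\ell,j}$.

If $\sum_\ell\Lambda_\ell\le1$, then $\bm\Lambda\in\mathcal P$. So assume that the sum exceeds $1$.

Suppose first that $\Lambda_0<1$. Let $h\ge1$ be least with $\Lambda_0+\dots+\Lambda_h\ge1$. Write $\bm\Lambda=\bm\Lambda'+\bm\Lambda''$ with non-negative summands, where $\bm\Lambda'$ has coordinate sum $1$ and is supported on orders at most $h$, and $\bm\Lambda''\ne\bm0$ is supported on orders at least $h$. Then~\eqref{eq:Ch} reads
\[
c:=\sum_j\kappa_j\Lambda''_j\le\sum_\ell\Lambda'_\ell(n-\gamma_\ell).
\]
Therefore
\[
\sum_{\ell\le h\le j}\Lambda'_\ell\,\frac{\kappa_j\Lambda''_j}{c}\,\bm v_{\ell,j}\ge\bm\Lambda .
\]

Suppose next that $\Lambda_0\ge1$, and put $c=\sum_{j\ge1}\kappa_j\Lambda_j$. By~\eqref{eq:C0}, and by~\eqref{eq:Ch} with $h=1$,
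\begin{align*}
(N-1)\Lambda_0+c&\le n+N-2,\\
(N-2)\Lambda_0+c&\le n+N-4 .
\end{align*}
So $(\Lambda_0,c)$ lies in the quadrilateral with vertices $(1,0)$, $(1,n-2)$, $(2,n-N)$, and $(\lambda^{\max}_0,0)$. For each $j\in[r]$, the map $(a,b)\mapsto a\bm e_0+b\bm e_j/\kappa_j$ sends the second vertex to $\bm v_{0,j}$. It sends the other three into $\mathcal P$, by Lemma~\ref{lem:known} and Corollary~\ref{cor:compat}, since $\emptyset$ is compatible with every symbol. Thus each point $\Lambda_0\bm e_0+c\,\bm e_j/\kappa_j$ is a convex combination of the required kind, and $\bm\Lambda$ lies in the convex hull of these $r$ points.

Since $\mathcal P$ is convex and closed under decreasing coordinates, the two steps prove the theorem.
\end{proof}

\end{document}
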